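# The exact efficiency bound for the conditional expected shortfall in linear quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely the conditional expected shortfall can be estimated from independent and identically distributed data when all conditional quantiles are linear in bounded covariates and the outcome has finite variance. Our estimator uses generalized least squares to weight the quantile levels differently for different observations. It is asymptotically normal whenever the quantile coefficients are continuous at the level of interest. If, in addition, the conditional distributions have no atoms and their quantile spacings are locally comparable across covariate values, it attains the local asymptotic minimax bound, which we compute exactly. No conditional density need exist. The bound is never below the variance obtained by an oracle who draws the entire sample at the covariate value of interest. When the covariates satisfy no quadratic relation, the two coincide at all covariate values if and only if the pattern of heteroskedasticity has a square-integrable derivative on no interval of tail levels. Unless the regression splits into separate regressions for two groups, they coincide for a Baire-generic model with continuous positive densities.

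*Keywords:* expected shortfall, quantile regression, generalized least squares, local asymptotic minimax bound.

## 1. Introduction

When the linear model of Koenker and Bassett [10] is imposed at every level, the conditional quantile function (CQF) of an outcome $Y$ given a $k$-vector of covariates $X=x$ is $Q(p\,|\,x)=x^\top\beta(p)$. A single curve $\beta$ then describes all the conditional distributions. In risk management, a central functional of this curve is the $\alpha$-level conditional expected shortfall (CES),

$$\tau(x)=\frac1\alpha\int_0^\alpha Q(p\,|\,x)\,\mathrm dp=x^\top\theta,\qquad \theta=\frac1\alpha\int_0^\alpha\beta(p)\,\mathrm dp .$$

This paper asks how precisely $\theta$ can be estimated from $T$ independent and identically distributed (iid) observations.

Peracchi and Tanase [14] estimate the CES by averaging regression quantiles. Leorato, Peracchi and Tanase [12] weight the levels so as to minimize the asymptotic variance, subject to leaving the estimand unchanged. Their analysis omits the extreme levels. Their optimal variance treats the weights as known, although the constraint involves the unknown CQF. What the best feasible estimator can achieve is left open.

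Later work has taken two directions. One uses restrictions at the single level $\alpha$. It includes the two-step estimators of Barendse [1] and He et al. [7], the efficiency analysis of Dimitriadis et al. [6], and the optimally weighted estimator of Li et al. [13]. The other exploits linearity at many levels to estimate $\beta(p)$ at a given $p$. Chen et al. [3] construct an efficient estimator for a finite grid of levels and state the variational problem for a continuum. Wang et al. [18] construct an efficient estimator for the continuum. Their continuum scores differentiate the conditional density, and their estimators plug in an estimate of $\beta'$.

We dispense with smoothness, which turns out to change the answer as well as the proofs. We assume bounded covariates, finite variance, and continuity of $\beta$ at $\alpha$. There are three results.

First, if the weights depend on the covariates of each observation as well as on the level, the consistency constraint can be made free of $\beta$. A generalized least squares (GLS) estimator attains the smallest variance over such weights. It needs no density estimate and leaves out no part of the tail.

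Second, this variance is the exact local asymptotic minimax bound, provided the conditional distributions have no atoms and have locally comparable quantile spacings. They may be singular or have gaps in their support.

Third, we compare the bound with the variance of the sample expected shortfall of $T$ observations all drawn at $X=x$. If the covariates satisfy no quadratic relation, we characterize the curves for which the two are equal. If the regression does not split into separate group regressions, equality is generic among models with continuous positive densities. For these models, conditioning on any fixed number of covariates is asymptotically free. In the location model, by contrast, it multiplies the variance by $k$ on average.

Several ingredients are borrowed. Our transformation of the outcome comes from Rockafellar and Uryasev [15]. It is used for regression in [1] and, with general weights on the levels, by Chetverikov et al. [5]. The GLS step follows Zellner [19] and Chamberlain [2]. The link between overidentifying restrictions and tangent spaces is developed by Chen and Santos [4], and our minimax criterion is of the type used by Koshevnik and Levit [11]. That an irregular density can carry infinite information about a location parameter is classical (Stone [16], Ibragimov and Has'minskii [8]).

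Section 2 defines the weights and the estimator, and Section 3 gives its asymptotic distribution. Section 4 establishes efficiency. Section 5 studies the size of the gains, and Section 6 concludes. Proofs are in the appendix.

## 2. Weighted estimation of the CES

Let $(X_t,Y_t)$, $t=1,\dots,T$, be iid copies of $(X,Y)$. Fix $\alpha\in(0,1)$ and $x\in\mathbb R^k$. The distribution $P_X$ of $X$ is fixed and unknown.

**A.1** The support $\mathcal X$ of $X$ is compact, the first component of $X$ is one, and $D=\mathbb E XX^\top$ is nonsingular.

Let $\mathcal M$ be the set of left-continuous curves $\beta\colon(0,1)\to\mathbb R^k$ such that $z^\top\beta$ is nondecreasing for every $z\in\mathcal X$ and $\|\beta\|_2^2=\int_0^1|\beta|^2\,\mathrm dp<\infty$. The last condition is equivalent to $\mathbb EY^2<\infty$. We represent the model as

$$Y=X^\top\beta(U),\qquad\beta\in\mathcal M,$$

with $U$ uniform on $(0,1)$ and independent of $X$.

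Put $\mu=\mathbb EX$ and $m=\mu^\top\beta$. Because $e\mapsto\mathbb E|X^\top e|$ is a norm,

$$|\beta(r)-\beta(p)|\le C[m(r)-m(p)],\qquad p<r. \tag{2.1}$$

Hence $\mathrm d\beta=b\,\mathrm dm$ for a bounded function $b$ with $\mu^\top b=1$. We call $b$ the *heteroskedasticity profile*. When the quantile density $q(p\,|\,z)=z^\top\beta'(p)$ exists and is positive, $z^\top b(p)=q(p\,|\,z)/\mathbb E\,q(p\,|\,X)$. In a location-scale model $b$ is constant.

**A.2** The curve $\beta\in\mathcal M$ is continuous at $\alpha$.

**A.3** For each compact interval $J\subset(0,1)$ there is $c_J>0$ such that $Q(r\,|\,z)-Q(p\,|\,z)\ge c_J[m(r)-m(p)]>0$ for all $z\in\mathcal X$ and all $p<r$ in $J$.

Condition A.3 is not used until Section 4. Both A.2 and A.3 hold on the set $\mathcal M^1$ of continuously differentiable $\beta\in\mathcal M$ with $z^\top\beta'(p)>0$ for all $z\in\mathcal X$ and all $p$.

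Write $\xi(p)=p-\mathbb 1\{U\le p\}$. For a bounded measurable weight $w(p,X)$, define

$$\psi_w=\int w(p,X)\,\xi(p)\,\mathrm dQ(p\,|\,X).$$

The variable $\int|\xi(p)|\,\mathrm dQ(p\,|\,X)=\int_0^1|Q(u\,|\,X)-Y|\,\mathrm du$ is square integrable. Thus $\mathbb E[\psi_w\,|\,X]=0$ and

$$\mathbb E\psi_w^2=\mathbb E\iint[\min(p,r)-pr]\,w(p,X)w(r,X)\,\mathrm dQ(p\,|\,X)\,\mathrm dQ(r\,|\,X)\le C\|w\|_\infty^2\|\beta\|_2^2. \tag{2.2}$$

These variables are the errors in unbiased estimates of weighted integrals of the CQF. Indeed, by Fubini's theorem,

$$R(p):=p\,Q(p\,|\,X)-[Q(p\,|\,X)-Y]_+=\int_0^pQ(u\,|\,X)\,\mathrm du+\psi_{\mathbb 1_{(0,p)}}. \tag{2.3}$$

Also $R(p)=\xi(p)Q(p\,|\,X)+Y\mathbb 1\{U\le p\}$. For Lipschitz $\chi$ with compact support in $(0,1)$, these two expressions give

$$-\int_0^1\chi'(p)R(p)\,\mathrm dp=X^\top\!\int_0^1\chi\beta\,\mathrm dp+\psi_\chi=X^\top\gamma_\chi(U), \tag{2.4}$$

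where

$$\gamma_\chi(u)=\chi(u)\beta(u)-\int_0^1\chi'(p)\,(p-\mathbb 1\{u\le p\})\,\beta(p)\,\mathrm dp. \tag{2.5}$$

If observation $t$ receives the weight $w(\cdot,X_t)$, the sample average of such estimates has mean $\int_0^1\mathbb E[w(p,X)X]^\top\beta(p)\,\mathrm dp$. This suggests the following constraint, which does not involve $\beta$.

**Definition 1.** *A bounded weight $w$ is consistent for $\tau(x)$ if $\mathbb E[w(p,X)X]=\alpha^{-1}\mathbb 1\{p<\alpha\}\,x$ for all $p$.*

One consistent weight is $w^{\rm TS}=\alpha^{-1}\mathbb 1\{p<\alpha\}\,x^\top D^{-1}X$. It corresponds to the two-step estimator, which regresses an estimate of $R(\alpha)/\alpha$ on $X$. Its influence function is $\psi^{\rm TS}=\alpha^{-1}D^{-1}X\psi_{\mathbb 1_{(0,\alpha)}}$, and we denote its variance by $\Sigma^{\rm TS}$.

Our estimator is built in three steps. Given an integer $I$, let $\chi_i(p)=(1-|Ip-i|)_+$ for $i=2,\dots,I-2$. Let $\mathcal I$ denote an identity matrix.

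1. Compute regression quantiles $\hat\beta(p)$, taking any measurable selection among the minimizers. Let $\hat R_t(p)=pX_t^\top\hat\beta(p)-[X_t^\top\hat\beta(p)-Y_t]_+$, and let $\hat Z_t$ have components $-\int\chi_i'\hat R_t\,\mathrm dp$.

2. Let $\Gamma$ be the covariance matrix of the stacked vector $(\gamma_{\chi_i}(U))_i$. Compute $\hat\Gamma$ by substituting $\hat\beta$ for $\beta$ in (2.5) and integrating over $u$. With $\mathbf X_t=\mathcal I_{I-3}\otimes X_t^\top$, set
$$\hat K_t=\mathbf X_t\hat\Gamma\mathbf X_t^\top+I^{-2}\mathcal I,\qquad \hat M=\frac1T\sum_t\mathbf X_t^\top\hat K_t^{-1}\mathbf X_t,\qquad\hat\vartheta=\hat M^{-1}\frac1T\sum_t\mathbf X_t^\top\hat K_t^{-1}\hat Z_t .$$

3. Let $\iota$ have components $\mathbb 1\{i/I<\alpha\}$, let $L=\alpha^{-1}\iota^\top\otimes\mathcal I_k$, and let $\hat D=T^{-1}\sum_tX_tX_t^\top$. Define
$$\hat\theta=L\hat\vartheta+\frac{\hat D^{-1}}{\alpha T}\sum_tX_t\big[\hat R_t(\alpha)-\iota^\top\hat Z_t\big],\qquad\hat\tau(x)=x^\top\hat\theta,\qquad\hat\Sigma=L\hat M^{-1}L^\top. \tag{2.6}$$

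The second term of $\hat\theta$ restores the extreme tail and the levels next to $\alpha$. No regression quantile outside $[1/I,1-1/I]$ is needed. If $\hat D$ is singular, the estimates are set to zero.

## 3. Asymptotic properties

We first minimize (2.2) over the consistent weights. Let $\mathcal H$ be the Hilbert space of square-integrable $s(X,U)$ with $\mathbb E[s\,|\,X]=0$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. To $s\in\mathcal H$ we associate the path $\phi(p)=-\int_0^ps(X,u)\,\mathrm du$ in $L^2(P_X)$. It vanishes at $0$ and $1$ and has energy

$$\mathcal E(\phi)=\int_0^1\|\dot\phi(p)\|^2\,\mathrm dp=\mathbb Es^2 .$$

**Definition 2.** *The path $\phi$, or the function $s$, is admissible if there is $g\colon(0,1)\to\mathbb R^k$ such that, for $\mathrm dm$-almost every $p$,*

$$\phi(p)\,X^\top b(p)=X^\top g(p)\quad\text{almost surely}. \tag{3.1}$$

*It is centered if $\mathbb E\phi(p)=0$ for all $p$.*

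For smooth curves, the score of the submodel $\beta+\lambda h$ is admissible, with $\phi=X^\top h/X^\top\beta'$. Definition 2 remains meaningful when no such score exists.

We also need the *oracle variance*

$$\Sigma_0=\alpha^{-2}\operatorname{Var}\beta(\min\{U,\alpha\}).$$

For $x\in\mathcal X$ and under A.2, $x^\top\Sigma_0x$ is the asymptotic variance of the sample expected shortfall of $T$ draws from the distribution of $Y$ given $X=x$.

**Theorem 1.** *Assume A.1 and let $\beta\in\mathcal M$. The admissible functions form a closed subspace $\mathcal S$ of $\mathcal H$. Let $\psi^*$ be the componentwise projection of $\psi^{\rm TS}$ on $\mathcal S$, and let $\Sigma=\mathbb E\psi^*\psi^{*\top}$. Then*

$$x^\top\Sigma x=\inf_{w\ \rm consistent}\mathbb E\psi_w^2=\max_{\phi\ \rm admissible}\left\{\frac2\alpha\int_{(0,\alpha)}x^\top g\,\mathrm dm-\mathcal E(\phi)\right\}. \tag{3.2}$$

*Restricting the maximum to centered paths gives $x^\top(\Sigma-\Sigma_0)x$. In particular, $\Sigma\ge\Sigma_0$.*

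The next result shows that (2.6) attains this variance, and that its performance is stable under small changes of the curve in mean square.

**Theorem 2.** *Assume A.1 and A.2, and let $I\to\infty$ with $\log I/\log T\to0$.*

*(i) We have $\hat\Sigma\xrightarrow{p}\Sigma$ and*

$$\sqrt T(\hat\theta-\theta)=\frac1{\sqrt T}\sum_t\psi^*(X_t,U_t)+o_P(1)\xrightarrow{d}\mathcal N(0,\Sigma).$$

*(ii) Suppose the sample of size $T$ is generated by $\beta_T\in\mathcal M$, where $\|\beta_T-\beta\|_2\to0$. Every subsequence has a further subsequence along which*

$$\sqrt T[\hat\theta-\theta(\beta_T)]\xrightarrow{d}\mathcal N(0,\Sigma_1),\qquad\hat\Sigma\xrightarrow{p}\Sigma_2,$$

*with $\Sigma_0(\beta)\le\Sigma_1\le\Sigma_2\le\Sigma(\beta)$.*

If $x^\top\Sigma_0x>0$, Wald intervals based on $\hat\Sigma$ therefore have at least their nominal asymptotic coverage along all such sequences.

## 4. Asymptotic efficiency

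We now compare $\hat\tau(x)$ with all estimators, whether or not they arise from weighting. Let $\ell\colon[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. The local maximal risk at $\beta$ of a sequence of estimators $\tilde\tau$ is

$$\mathcal R(\tilde\tau)=\lim_{\epsilon\downarrow0}\,\limsup_{T\to\infty}\ \sup_{\tilde\beta\in\mathcal M,\ \|\tilde\beta-\beta\|_2<\epsilon}\mathbb E_{\tilde\beta}\,\ell\big(\sqrt T\,|\tilde\tau-x^\top\theta(\tilde\beta)|\big).$$

**Theorem 3.** *Assume A.1–A.3, let $I$ be as in Theorem 2, and let $N$ be standard normal. For every sequence of estimators $\tilde\tau$, including those that use $P_X$,*

$$\mathcal R(\tilde\tau)\ \ge\ \mathcal R(\hat\tau(x))=\mathbb E\,\ell\big(\sqrt{x^\top\Sigma x}\,|N|\big).$$

The proof finds, in every neighborhood of $\beta$, a smooth one-parameter submodel whose information bound is nearly $x^\top\Sigma x$ or larger. In two cases the submodels can be taken through $\beta$ itself, so that $\Sigma$ is also the classical semiparametric bound. One is when $\beta\in\mathcal M^1$ is twice continuously differentiable. Then (3.2) is the CES counterpart of the variational problem in [3]. The other is when $\Sigma=\Sigma_0$.

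Without covariates ($k=1$), the only consistent weight is the uniform one and $\Sigma=\Sigma_0$. Reweighting the levels then cannot improve on the sample expected shortfall in local maximal risk, unless something more is known about the distribution.

## 5. Asymptotic efficiency gains

Consider first the location-scale model $\beta(p)=\beta_0+\beta_1Q_0(p)$, with $z^\top\beta_1>0$ on $\mathcal X$. Put $H=\mathbb E[XX^\top/(X^\top\beta_1)^2]$. The weight

$$w=\alpha^{-1}\mathbb 1\{p<\alpha\}\,\frac{x^\top H^{-1}X}{(X^\top\beta_1)^2}$$

is consistent, and $\psi_w$ is admissible. Hence

$$\Sigma=\sigma^2H^{-1},\qquad\sigma^2=\alpha^{-2}\operatorname{Var}Q_0(\min\{U,\alpha\}).$$

This is the variance of the optimally weighted single-level estimators in [1, 13], so the other levels add nothing. In the location model $\Sigma=\Sigma^{\rm TS}=\sigma^2D^{-1}$, while $x^\top\Sigma_0x=\sigma^2$ on $\mathcal X$. Conditioning then costs the factor $x^\top D^{-1}x$, whose mean under $P_X$ is $k$.

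Matters are different when the profile changes with the level. For an informal explanation, let a scalar covariate take the values $-1,0,1$. The sample quantiles in the three groups have errors roughly proportional to $q(p\,|\,z)B_z(p)$, with independent Brownian bridges $B_z$. By linearity, their second difference across groups is pure noise, proportional to

$$\pi(p)[B_1(p)-B_0(p)]+[1-\pi(p)][B_{-1}(p)-B_0(p)],\qquad\pi(p)=\frac{q(p\,|\,1)}{2q(p\,|\,0)} .$$

If $\pi$ is constant, one contrast of the bridges is revealed and can be removed. If $\pi$ varies quickly, both are revealed, and only the noise common to all groups remains. The next theorem identifies the exact threshold.

**A.4** We have $k\ge2$, and no nonzero quadratic form vanishes on $\mathcal X$.

With one nonconstant covariate, A.4 says that it takes at least three values. We say that $b$ is *of class $H^1$* on an open interval if it agrees there, $\mathrm dm$-almost everywhere, with an absolutely continuous function whose derivative is square integrable.

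**Theorem 4.** *Assume A.1–A.4.*

*(i) $\Sigma=\Sigma_0$ if and only if $b$ is of class $H^1$ on no open subinterval of $(0,\alpha)$.*

*(ii) Suppose $\beta\in\mathcal M^1$ is twice continuously differentiable and $z^\top b(p)\ge c>0$ for all $z\in\mathcal X$ and $p<\alpha$. Then, with $C$ depending only on $c$ and $P_X$,*

$$x^\top(\Sigma-\Sigma_0)x\le\frac{C|x|^2}{\alpha^2}\int_0^\alpha\frac{m'(p)^2}{|b'(p)|^2}\,\mathrm dp .$$

Part (ii) shows that large gains also occur for smooth curves. Let $X=(1,X_2,X_3)^\top$, with $(X_2,X_3)$ uniform on the unit disc. Take $\beta(0)=0$ and

$$\beta'(p)=\big(1,\tfrac12\cos\omega p,\tfrac12\sin\omega p\big)^\top .$$

As $\omega\to\infty$, we have $\Sigma-\Sigma_0=O(\omega^{-2})$, while $\beta$ converges uniformly to a location model. The efficiency gain $1-x^\top\Sigma x/x^\top\Sigma^{\rm TS}x$ therefore tends to $1-1/(1+4x_2^2+4x_3^2)$ on $\mathcal X$. This is 80% on the boundary of the disc.

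Finally, we ask how common the equality $\Sigma=\Sigma_0$ is. Say that the design *splits* if $\mathcal X\subset E_1\cup E_2$ for nonzero subspaces with $\mathbb R^k=E_1\oplus E_2$. The model then consists of separate regressions for two groups, as when a dummy is interacted with all other covariates. Not splitting is weaker than A.4 and allows additive dummies.

We give $\mathcal M^1$ the topology of convergence of $\beta$ in $L^2$ together with locally uniform convergence of $\beta'$.

**Theorem 5.** *Assume A.1.*

*(i) If the design does not split, $\{\beta\in\mathcal M^1\colon\Sigma=\Sigma_0\}$ is a dense $G_\delta$ subset of the Baire space $\mathcal M^1$.*

*(ii) Suppose the design does not split. Let $\beta(p)=\beta_0(p)+\epsilon\int_0^pB(u)\,\mathrm du$, where $\beta_0\in C^2([0,1];\mathbb R^k)$, $\epsilon>0$, and $B$ is a standard $k$-dimensional Brownian motion. Then $\Sigma=\Sigma_0$ almost surely on the event $\{\beta\in\mathcal M^1\}$.*

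*(iii) If the design splits, $\Sigma\ne\Sigma_0$ for every $\beta\in\mathcal M^1$.*

At a curve with $\Sigma=\Sigma_0$, the single estimator $\hat\theta$ matches the oracle at every $x$. This is not pointwise superefficiency. By Theorem 3, its asymptotic risk is nearly as small as the oracle's uniformly over a small fixed $L^2$ ball, and that ball contains infinitely differentiable curves.

## 6. Conclusions

Under A.1–A.3, weighting the quantile levels leads to a fully efficient estimator of the CES, provided the weights may depend on the covariates. The gain is governed by how the heteroskedasticity profile changes with the level. A constant profile gives no gain over optimal single-level estimation. A generic profile removes the whole cost of conditioning, unless the design splits.

The results are first-order asymptotics for iid data and a model that is correct at all levels. The lower bound does not cover distributions with atoms. Genericity does not imply that a given data set has a rapidly varying profile, and we have not determined the sample size needed to realize the gains.

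## Appendix A.

Let $\mathcal L\subset L^2(P_X)$ be the space of linear functions of $X$, and let $\Pi$ be the orthogonal projection on $\mathcal L^\perp$. We write $\mathbb P_T$ for a sample mean. The positive constants $c$ and $C$ may change from line to line.

### Proof of Theorem 1

For $s\in\mathcal H$ we have $\mathbb E[s\,\xi(p)\,|\,X]=\phi(p)$. Fubini's theorem gives

$$\mathbb E[s\psi_w]=\int\mathbb E\big[w(p,X)\,\phi(p)\,X^\top b(p)\big]\,\mathrm dm(p). \tag{A.1}$$

Call a bounded weight $v$ *null* if $\mathbb E[v(p,X)X]=0$ for all $p$. Call it *simple* if it is a finite sum of terms $\zeta(p)a(X)$, with $\zeta\in C_c^1(0,1)$ and $a\in\mathcal L^\perp$ bounded. Simple weights are null.

By (A.1), an admissible $s$ is orthogonal to $\psi_v$ for every null $v$. Conversely, suppose $s$ is orthogonal to $\psi_v$ for every simple $v$. For each bounded $a\in\mathcal L^\perp$, we then have $\mathbb E[a\,\phi(p)X^\top b(p)]=0$ for $\mathrm dm$-almost every $p$. Countably many such $a$ are dense in $\mathcal L^\perp$, because $\Pi$ preserves boundedness. So $s$ is admissible, and we may take

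$$g(p)=D^{-1}\mathbb E[X\phi(p)X^\top b(p)],\qquad|g(p)|\le C\|\phi(p)\|. \tag{A.2}$$

Thus $\mathcal S$ is closed, and $\mathcal S^\perp$ is the closure of $\{\psi_v\}$, whether $v$ ranges over null weights or only over simple ones.

The consistent weights are exactly $w^{\rm TS}+v$ with $v$ null. The infimum in (3.2) is therefore the squared distance from $x^\top\psi^{\rm TS}$ to $\mathcal S^\perp$, and simple $v$ suffice to approach it. This squared distance equals

$$x^\top\Sigma x=\max_{s\in\mathcal S}\big\{2\mathbb E[s\,x^\top\psi^{\rm TS}]-\mathbb Es^2\big\}.$$

By (A.1), this is the maximum in (3.2).

Mean-zero functions of $U$ are admissible, with $g=\phi b$. Their orthogonal complement in $\mathcal S$ consists of the centered elements. By (2.3),

$$\psi_{\mathbb 1_{(0,\alpha)}}=X^\top\big[\beta(\min\{U,\alpha\})-\mathbb E\beta(\min\{U,\alpha\})\big]. \tag{A.3}$$

Hence $\mathbb E[\psi^{\rm TS}\,|\,U]$ has variance $\Sigma_0$. The last assertion follows by orthogonal decomposition. ∎

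### Two lemmas

**Lemma 1.** *Assume A.1 and A.2, and let $\beta_T\to\beta$ in $L^2$ with $\beta_T\in\mathcal M$. Then $\beta_T(\alpha_T)\to\beta(\alpha)$ whenever $\alpha_T\to\alpha$. For simple $v$, the variable $\psi_{w^{\rm TS}+v}$ computed under $\beta_T$ converges in mean square to that computed under $\beta$. The matrices $\Sigma_0$ and $\Sigma^{\rm TS}$ converge likewise, and*

$$\limsup_T x^\top\Sigma(\beta_T)x\le x^\top\Sigma(\beta)x.$$

*Proof.* For $z\in\mathcal X$, small fixed $\epsilon$ and large $T$, the value $z^\top\beta_T(\alpha_T)$ lies between the averages of $z^\top\beta_T$ over $[\alpha-2\epsilon,\alpha-\epsilon]$ and $[\alpha+\epsilon,\alpha+2\epsilon]$. Let $T\to\infty$ and then $\epsilon\to0$. Since $\mathcal X$ spans $\mathbb R^k$, the first claim follows.

Consequently $\beta_T(\min\{U,\alpha\})$ and (A.3) converge in mean square. By (2.4)–(2.5), $\psi_v$ is a bounded linear function of $\beta\in L^2$. This proves the convergence claims. The last inequality follows by taking the infimum over simple $v$. ∎

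**Lemma 2.** *Assume A.1. Put $\delta(p)=\hat\beta(p)-\beta(p)$ and $\eta=T^{-1/2}\log T$. On an event that depends only on the $(X_t,U_t)$ and has probability tending to one, the following hold for all $\beta\in\mathcal M$, all $p\in(\eta,1-\eta)$ and all bounded vector-valued $a(X)$:*

$$|\delta(p)|\le C[m(p+\eta)-m(p-\eta)], \tag{A.4}$$

$$\big|\mathbb P_T\,a(X)[\hat R(p)-R(p)]\big|\le|\delta(p)|\,S_a(p). \tag{A.5}$$

*Here $S_a(p)=|\mathbb P_T\,\xi(p)aX^\top|+\|a\|_\infty|\mathbb P_T\,\xi(p)X|$. For nonrandom $a$, it satisfies $\mathbb ES_a(p)^2\le C\|a\|_\infty^2/T$.*

*Proof.* We use a form of Knight's identity [9]:

$$\hat R(p)-R(p)=\xi(p)X^\top\delta(p)-\rho,\qquad\rho=\begin{cases}[X^\top\hat\beta(p)-Y]_+,&U>p,\\ [Y-X^\top\hat\beta(p)]_+,&U\le p.\end{cases}$$

It is checked directly in each case and remains valid with ties. Since $\hat R(p)$ equals $pY$ minus the check loss at $\hat\beta(p)$, optimality gives $\mathbb P_T\hat R(p)\ge\mathbb P_TR(p)$. Thus

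$$0\le\mathbb P_T\rho\le|\delta(p)|\,|\mathbb P_T\,\xi(p)X|. \tag{A.6}$$

As $\rho\ge0$, this proves (A.5). The moment bound holds because $\mathbb E[\xi(p)\,|\,X]=0$.

Write $\delta=\delta(p)$ and $\Delta=m(p+\eta)-m(p-\eta)$. By (2.1),

$$\rho\ge[(X^\top\delta)_+-C\Delta]\,\mathbb 1\{p<U\le p+\eta\}+[(-X^\top\delta)_+-C\Delta]\,\mathbb 1\{p-\eta<U\le p\}.$$

The functions $(X^\top e)_+\mathbb 1\{U\le u\}$, with $|e|=1$ and $u\in[0,1]$, form a product of two uniformly bounded Donsker classes, hence a Donsker class ([17], Chapter 19). Their sample means are therefore uniformly within $\epsilon_T=O_P(T^{-1/2})$ of their expectations. In particular, $\sup_p|\mathbb P_T\,\xi(p)X|\le C\epsilon_T$.

Average the last display, and use (A.6) and $\mathbb E|X^\top e|\ge c$ for unit $e$. This gives

$$(c\eta-C\epsilon_T)|\delta|\le C(\eta+\epsilon_T)\Delta.$$

Since $\epsilon_T/\eta\xrightarrow{p}0$, (A.4) follows. ∎

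### Proof of Theorem 2

We work under $\beta_T$. Part (i) is the case $\beta_T=\beta$. Population quantities refer to $\beta_T$ unless stated otherwise.

Write $\tilde O(T^{-\kappa})$ for an array whose Euclidean norm is $O_P(T^{-\kappa+\epsilon})$ for every $\epsilon>0$. Powers of $I$ and of $\log T$ are $\tilde O(1)$. By Chebyshev's inequality, the centered sample mean of a nonrandom function of $(X,U)$ whose norm is bounded by a power of $I$ is $\tilde O(T^{-1/2})$.

Let $Z$ and $K$ be the versions of $\hat Z$ and $\hat K$ based on the true curve, and let $M=\mathbb E\,\mathbf X^\top K^{-1}\mathbf X$. By (2.4),

$$Z=\mathbf X\vartheta+\Psi,\qquad\vartheta_i=\int\chi_i\beta_T\,\mathrm dp,\qquad\Psi_i=\psi_{\chi_i}.$$

*Step 1: preliminary estimates.* Monotonicity and the boundedness of $\|\beta_T\|_2$ give $|\beta_T|\le C\sqrt I$ on $[1/(2I),1-1/(2I)]$. Put $J_I=[1/I,1-1/I]$. For large $T$, on the event of Lemma 2, (A.4) yields

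$$\sup_{J_I}|\delta|\le C\sqrt I,\qquad\int_{J_I}|\delta|\,\mathrm dp\le C\eta\sqrt I,\qquad\int_{J_I}|\delta|^2\,\mathrm dp\le C\eta I.$$

Also $\delta(\alpha)=o_P(1)$, by (A.4) and Lemma 1.

By (2.5), $\gamma_{\chi_i}$ and its estimate are bounded by $C\sqrt I$. Their $L^1(0,1)$ distance is at most $(1+I)\int_{J_I}|\delta|\,\mathrm dp$. Moreover $|\hat R_t(p)-R_t(p)|\le C|\delta(p)|$. It follows that

$$\hat\Gamma-\Gamma=\tilde O(T^{-1/2}),\qquad\max_t|\hat Z_t-Z_t|=\tilde O(T^{-1/2}). \tag{A.7}$$

Let $A(X)$ be any nonrandom matrix function bounded by a power of $I$. Apply (A.5) to its $i$th column, integrate against $|\chi_i'|$, use the Cauchy–Schwarz inequality, and sum over $i$. This gives

$$\mathbb P_T\,A(X)(\hat Z-Z)=\tilde O(T^{-3/4}). \tag{A.8}$$

*Step 2: the GLS term.* On the same event, the eigenvalues of $K$ and $\hat K$ lie in $[I^{-2},CI^2]$. Also $M\ge cI^{-2}\mathcal I$. By (A.7), $\hat M-M$ is $\tilde O(T^{-1/2})$, and hence so is $\hat M^{-1}-M^{-1}$. Uniformly on $\mathcal X$,

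$$\hat K^{-1}-K^{-1}=-K^{-1}\mathbf X(\hat\Gamma-\Gamma)\mathbf X^\top K^{-1}+\tilde O(T^{-1}).$$

The array $(\mathbf X^\top K^{-1}\mathbf X)\otimes(\mathbf X^\top K^{-1}\Psi)$ has mean zero, so its sample mean is $\tilde O(T^{-1/2})$. Therefore

$$\mathbb P_T\,\mathbf X^\top(\hat K^{-1}-K^{-1})\Psi=\tilde O(T^{-1}).$$

By (A.7), the same bound holds with $\hat Z-Z$ in place of $\Psi$. Now

$$\hat\vartheta-\vartheta=\hat M^{-1}\mathbb P_T\,\mathbf X^\top\hat K^{-1}(\Psi+\hat Z-Z).$$

Using (A.8), we obtain

$$L(\hat\vartheta-\vartheta)=\mathbb P_T\psi_T+\tilde O(T^{-3/4}),\qquad\psi_T=LM^{-1}\mathbf X^\top K^{-1}\Psi .$$

*Step 3: the remaining term.* Let $\chi_0=\mathbb 1_{(0,\alpha)}-\sum_i\iota_i\chi_i$. It is bounded by one and vanishes outside $(0,2/I)\cup[\alpha-1/I,\alpha+1/I]$. Put

$$W=[Q(2/I\,|\,X)-Y]_+\le C[m(\alpha)-m(U)]\,\mathbb 1\{U<2/I\}.$$

Using $|\xi(p)|\le p+\mathbb 1\{U\le p\}$ on the first interval, we get

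$$|\psi_{\chi_0}|\le W+\mathbb E[W\,|\,X]+C[m(\alpha+2/I)-m(\alpha-2/I)].$$

Convergence of $\beta_T$ in $L^2$ and Lemma 1 imply $\mathbb E\psi_{\chi_0}^2\to0$.

By (2.3)–(2.4), $R(\alpha)-\iota^\top Z=X^\top\int\chi_0\beta_T\,\mathrm dp+\psi_{\chi_0}$. Apply (A.5) at $p=\alpha$, together with (A.8). The second term of $\hat\theta$ in (2.6) is then $\alpha^{-1}\int\chi_0\beta_T\,\mathrm dp+o_P(T^{-1/2})$. Since $\theta(\beta_T)=L\vartheta+\alpha^{-1}\int\chi_0\beta_T\,\mathrm dp$, we conclude that

$$\sqrt T[\hat\theta-\theta(\beta_T)]=\sqrt T\,\mathbb P_T\psi_T+o_P(1),\qquad\hat\Sigma=LM^{-1}L^\top+o_P(1). \tag{A.9}$$

*Step 4: the variance.* Since $\operatorname{Var}(\Psi\,|\,X)=K-I^{-2}\mathcal I$, we have $\operatorname{Var}\psi_T\le LM^{-1}L^\top$. By the Gauss–Markov argument,

$$x^\top LM^{-1}L^\top x=\min\big\{\mathbb E\,a^\top Ka\colon\ \mathbb E[a_i(X)X]=\iota_ix/\alpha\ \text{for all }i\big\}.$$

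For a simple $v$, the choice $a_i=\alpha^{-1}\iota_ix^\top D^{-1}X+v(i/I,X)$ is feasible. It gives $\mathbb E\,a^\top Ka=\mathbb E\psi_w^2+O(1/I)$, where

$$w=\sum_ia_i\chi_i=w^{\rm TS}+v-\alpha^{-1}x^\top D^{-1}X\chi_0+O(1/I)$$

uniformly. By (2.2), Step 3 and Lemma 1, $\mathbb E\psi_w^2$ converges to the value of $\mathbb E\psi^2_{w^{\rm TS}+v}$ under $\beta$. Taking the infimum over $v$ gives

$$\limsup_Tx^\top LM^{-1}L^\top x\le x^\top\Sigma(\beta)x. \tag{A.10}$$

Next put $\bar\psi_T=\psi_T+\alpha^{-1}D^{-1}X\psi_{\chi_0}$. For each $x$, the variable $x^\top\bar\psi_T$ equals $\psi_w$ for a consistent $w$. Its projection on $\mathcal S$ is therefore $x^\top\psi^*$, and

$$\mathbb E(x^\top\bar\psi_T)^2=x^\top\Sigma(\beta_T)x+\mathbb E[x^\top(\bar\psi_T-\psi^*)]^2\ge x^\top\Sigma_0(\beta_T)x. \tag{A.11}$$

The variables $\psi_T$ have mean zero, bounded variances and $\|\psi_T\|_\infty=o(\sqrt T)$. Lindeberg's theorem applies along any subsequence on which their variances converge. As $\bar\psi_T-\psi_T\to0$ in mean square, (A.9)–(A.11) and Lemma 1 prove (ii).

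If $\beta_T=\beta$, then (A.10)–(A.11) force $\psi_T\to\psi^*$ in mean square and $LM^{-1}L^\top\to\Sigma$. This proves (i). ∎

### Proof of Theorem 3

Suppose $\mathcal R(\hat\tau(x))$ exceeded the stated value. A diagonal choice would give $T_j\to\infty$ and $\beta_{T_j}\to\beta$ along which the risk exceeds that value by a fixed amount. This contradicts Theorem 2(ii).

For the lower bound we may assume $x^\top\Sigma x>0$. We use the following consequence of the Hájek–Le Cam theorem ([17], Theorem 8.11). Suppose a one-parameter model is differentiable in quadratic mean at $\lambda=0$, with information $\mathcal J>0$, and the estimand has derivative $\dot\tau$ there. Then the lower limit of the maximal risk of any estimator sequence, over any neighborhood of zero, is at least $\mathbb E\,\ell(|\dot\tau N|/\sqrt{\mathcal J})$. It thus suffices to find, in every $L^2$ ball around $\beta$, submodels with $\dot\tau^2/\mathcal J\ge x^\top\Sigma x-\epsilon$ for arbitrarily small $\epsilon$.

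*Step 1: a compactly supported path.* Let $\phi$ attain the maximum in (3.2). Let $\zeta_j$ be the piecewise linear function that vanishes outside $[1/j,1-1/j]$ and equals one on $[2/j,1-2/j]$. Then $\zeta_j\phi$ is admissible.

The inequality $\|\phi(p)\|^2\le p\int_0^p\|\dot\phi\|^2\,\mathrm du$ and its analog at one show that $\mathcal E(\zeta_j\phi-\phi)\to0$. The objective in (3.2) is continuous on $\mathcal S$. We may therefore assume that $\phi$ has compact support and attains the maximum to within $\epsilon$.

Choose $J=[a,a')$, with $0<a<a'<1$, whose interior contains $\alpha$ and the support of $\phi$. Take $J$ so large that

$$\beta_J(p)=\beta(a)+\int_J\mathbb 1\{r<p\}\,b(r)\,\mathrm dm(r)$$

is within $\epsilon$ of $\beta$ in $L^2$. This is possible by (2.1) and dominated convergence.

By A.2 and A.3, there is a Borel set $G\subset J\setminus\{\alpha\}$ of full $\mathrm dm$-measure in $J$ on which (3.1) holds and $z^\top b(p)\ge c>0$ for all $z\in\mathcal X$. Since $m$ is strictly increasing, $G$ is dense in $J$. Both $b$ and $g$ are bounded on $G$.

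*Step 2: discretization.* Partition $G$ into finitely many nonempty Borel sets $G_1,\dots,G_n$. Each should lie on one side of $\alpha$, and on each the map $p\mapsto(p,b(p),g(p))$ should oscillate by at most $\epsilon_1$. Choose a node $p_i\in G_i$ and let $m_i$ be the $\mathrm dm$-measure of $G_i$.

By Minkowski's inequality, the step curve

$$\bar\beta(p)=\beta(a)+\sum_{p_i<p}m_ib(p_i)$$

is within $C\sqrt{\epsilon_1}$ of $\beta_J$ in $L^2$. Also, $\sum_{p_i<\alpha}m_ig(p_i)$ is within $C\epsilon_1$ of $\int_{(0,\alpha)}g\,\mathrm dm$. Take $\epsilon_1$ so small that both errors are below $\epsilon$ and that $\phi$, hence $g$, vanishes at the leftmost and rightmost nodes.

*Step 3: joining the nodes.* For $p<r$ in $G$, interpolate $(b,g)$ linearly on $[p,r]$. Call the result $(\tilde b,\tilde g)$, and put $\tilde\phi=X^\top\tilde g/X^\top\tilde b$. Differentiating this ratio of affine functions gives

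$$\frac{\partial\tilde\phi(u)}{\partial u}=\frac{\phi(r)-\phi(p)}{r-p}\cdot\frac{X^\top b(p)\ X^\top b(r)}{[X^\top\tilde b(u)]^2}.$$

The second factor is at most $1+C|b(r)-b(p)|$. By Jensen's inequality, the energy of $\tilde\phi$ on $[p,r]$ is at most

$$\big(1+C|b(r)-b(p)|\big)^2\int_p^r\|\dot\phi\|^2\,\mathrm du. \tag{A.12}$$

As $b$ need not be continuous anywhere, a fine partition alone does not make the first factor close to one. We choose the intermediate points as follows.

Color $G$ with finitely many colors, say $n'$, so that $|b(p)-b(r)|\le\epsilon_2$ whenever $p$ and $r$ have the same color. Between each pair of consecutive nodes, insert finitely many points of $G$ with gaps at most $\epsilon_3$. Starting at the left node, move to the last point of the same color, up to and including the right node. Then move to the next point, and repeat, stopping when the right node is reached.

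No color is left twice, so there are at most $n'$ changes of color. Each takes place across a gap of length at most $\epsilon_3$.

Interpolate linearly between the visited points, and extend by constants beyond the extreme nodes. By (A.12),

$$\mathcal E(\tilde\phi)\le(1+C\epsilon_2)^2\mathcal E(\phi)+C\int_F\|\dot\phi\|^2\,\mathrm du,$$

where $F$ has Lebesgue measure at most $nn'\epsilon_3$. Choosing first $\epsilon_2$ and then $\epsilon_3$ small gives $\mathcal E(\tilde\phi)<\mathcal E(\phi)+\epsilon$.

Now mollify $(\tilde b,\tilde g)$. The functions converge uniformly, and their derivatives converge boundedly almost everywhere. We may thus take them infinitely differentiable on $[0,1]$, with values arbitrarily close to $(b,g)$ at the nodes. The energy bound, the inequality $z^\top\tilde b\ge c$ and the compact support of $\tilde g$ in $(0,1)$ are all retained.

*Step 4: the submodel.* Let $\tilde q$ be a small positive constant plus smooth narrow bumps of mass $m_i$ at the nodes $p_i$. Define

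$$\tilde\beta(p)=\beta(a)+\int_0^p\tilde q\,\tilde b\,\mathrm du,\qquad h=\tilde q\,\tilde g .$$

No node equals $\alpha$, so we can arrange that

$$\|\tilde\beta-\beta\|_2<3\epsilon,\qquad\Big|\int_0^\alpha h\,\mathrm dp-\int_{(0,\alpha)}g\,\mathrm dm\Big|<2\epsilon .$$

The ratio $X^\top h/X^\top\tilde\beta'=\tilde\phi$ does not depend on $\tilde q$. Concentrating $\tilde q$ near the nodes therefore leaves the energy unchanged.

For small $|\lambda|$, the curve $\tilde\beta+\lambda h$ lies in $\mathcal M^1$. The conditional supports do not depend on $\lambda$, and on them the densities are smooth and bounded away from zero, uniformly over $\mathcal X$. The submodel is thus differentiable in quadratic mean ([17], Lemma 7.6).

Let $F_\lambda(y\,|\,z)$ be its conditional distribution function. Differentiating the identity $F_\lambda(z^\top\tilde\beta(p)+\lambda z^\top h(p)\,|\,z)=p$ shows that $\partial_\lambda F_\lambda$ at $\lambda=0$ equals $-\tilde\phi$ evaluated at level $F_0(y\,|\,z)$. So the score is $-\partial_u\tilde\phi(U)$ and $\mathcal J=\mathcal E(\tilde\phi)$. Also $\dot\tau=\alpha^{-1}\int_0^\alpha x^\top h\,\mathrm dp$. Hence

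$$2\dot\tau-\mathcal J\ge x^\top\Sigma x-(2+4|x|/\alpha)\epsilon .$$

For small $\epsilon$ the right side is positive, so $h\ne0$ and $\mathcal J>0$. Since $\dot\tau^2/\mathcal J\ge2\dot\tau-\mathcal J$, the theorem follows. ∎

*Submodels through $\beta$.* Suppose $\beta\in\mathcal M^1$ is twice continuously differentiable. For the path of Step 1, $h=m'g$ is compactly supported and of class $H^1$, by (A.2). Approximate it in $H^1$ by smooth functions with a common compact support. The calculation of Step 4 then applies directly to $\beta+\lambda h$.

Suppose instead that $\Sigma=\Sigma_0$. Give $U$ the density $1+\lambda s(u)$, with $s$ bounded and of mean zero. This reparametrizes $\beta$ and stays in $\mathcal M$. The information is $\mathbb Es(U)^2$. If $u_\lambda=\alpha+O(\lambda)$ is the new $\alpha$-quantile of $U$, then A.2 gives

$$\theta(\lambda)=\beta(\alpha)+\frac1\alpha\int_0^{u_\lambda}[\beta(u)-\beta(\alpha)][1+\lambda s(u)]\,\mathrm du=\theta+\frac\lambda\alpha\mathbb E[\beta(\min\{U,\alpha\})s(U)]+o(\lambda).$$

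The supremum of $\dot\tau^2/\mathcal J$ over such $s$ is $x^\top\Sigma_0x$.

### Proof of Theorem 4

Let $\phi$ be centered and admissible, and fix a compact interval $J\subset(0,1)$. As above, there is a dense set $G\subset J$ of full $\mathrm dm$-measure on which (3.1) holds, $\mu^\top b=1$, and $z^\top b\ge c>0$ on $\mathcal X$. For $p<r$ in $G$, (3.1) gives

$$\Pi\big[\phi(p)X^\top\{b(r)-b(p)\}\big]=\Pi\big[\{\phi(p)-\phi(r)\}X^\top b(r)\big]. \tag{A.13}$$

To bound the left side from below, consider the triples $(b_0,g_0,e)$ such that:

- $\mu^\top b_0=1$ and $z^\top b_0\ge c$ on $\mathcal X$;
- $f=X^\top g_0/X^\top b_0$ has mean zero and norm one;
- $\mu^\top e=0$ and $|e|=1$.

They form a compact set on which $\|\Pi[fX^\top e]\|$ is continuous. Suppose this norm vanished. Then $(z^\top g_0)(z^\top e)=(z^\top b_0)(z^\top e')$ on $\mathcal X$ for some $e'$. By A.4 this is an identity of polynomials. By unique factorization, $b_0$ is proportional to $g_0$ or to $e$. The first case makes $f$ constant, which is impossible. The second contradicts $\mu^\top e=0$.

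The norm is therefore bounded below by a constant depending only on $c$ and $P_X$. By homogeneity, (A.13) yields

$$\|\phi(p)\|\,|b(r)-b(p)|\le C\|\phi(r)-\phi(p)\|\le C\int_p^r\|\dot\phi\|\,\mathrm du. \tag{A.14}$$

(i) Suppose $\phi(p_0)\ne0$ for some $p_0\in(0,\alpha)$. Then $\|\phi\|$ is bounded below near $p_0$. By (A.14), the restriction of $b$ to $G$ extends to a function of class $H^1$ near $p_0$. So if $b$ is of class $H^1$ on no subinterval of $(0,\alpha)$, every centered admissible path vanishes on $(0,\alpha)$. So does its $g$, and Theorem 1 gives $\Sigma=\Sigma_0$.

Conversely, suppose $b$ is of class $H^1$ near some $p_0\in(0,\alpha)$, and use its continuous version there. By density and continuity, $\mu^\top b=1$ and $z^\top b\ge c$ near $p_0$. Take $e\ne0$ with $\mu^\top e=0$ and put

$$g_0(p)=e-b(p)\,\mathbb E\big[X^\top e/X^\top b(p)\big].$$

This vector is nonzero, because $e$ and $b(p)$ are linearly independent. For a smooth bump $\zeta\ge0$ at $p_0$, the path $\phi=\zeta X^\top g_0/X^\top b$ is centered and admissible, with $g=\zeta g_0$.

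If the bump is narrow, $x=\int g\,\mathrm dm$ is nonzero. For this $x$, a small positive multiple of $\phi$ makes the objective in (3.2) positive. Hence $\Sigma\ne\Sigma_0$.

(ii) The constant in (A.14) is now uniform on $(0,\alpha)$. Divide by $r-p$, let $r\downarrow p$, and use (A.2). This gives $|g|\,|b'|\le C\|\dot\phi\|$ almost everywhere on $(0,\alpha)$. We may assume that the integral in the statement is finite. By the Cauchy–Schwarz inequality,

$$\int_0^\alpha x^\top g\,\mathrm dm\le C|x|\left(\int_0^\alpha\frac{m'^2}{|b'|^2}\,\mathrm dp\right)^{1/2}\mathcal E(\phi)^{1/2}.$$

Insert this in (3.2) and maximize over the value of $\mathcal E(\phi)$. ∎

### Proof of Theorem 5

We first show that, if the design does not split, every $f\in L^2(P_X)$ with $f\mathcal L\subset\mathcal L$ is constant. For such an $f$ there is a matrix $A$ with $f(X)X=AX$ almost surely. Hence $\mathcal X$ lies in the union of the real eigenspaces of $A$. These are linearly independent and, by A.1, span $\mathbb R^k$. Two or more eigenspaces would split the design, so $f$ is constant.

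(ii) Fix $p$ and an open ball in $\mathbb R^k$. The vector $\sqrt j\,[B(p+1/j)-B(p)]$ lies in the ball with a positive probability that does not depend on $j$. By Fatou's lemma and Blumenthal's zero-one law, it does so infinitely often with probability one. Thus, almost surely, for every rational $p$, every $e\in\mathbb R^k$ is a limit point of

$$\frac{\beta'(r)-\beta'(p)}{\sqrt{r-p}}\qquad\text{as }r\downarrow p .$$

The exceptional null set does not depend on $\beta_0$ or $\epsilon$.

Fix a realization outside this set with $\beta\in\mathcal M^1$, and let $\phi$ be centered and admissible. By continuity, $\Pi[\phi(p)X^\top\beta'(p)]=0$ for all $p$. As in (A.13),

$$\big\|\Pi[\phi(p)X^\top\{\beta'(r)-\beta'(p)\}]\big\|\le C\sqrt{r-p}\left(\int_p^r\|\dot\phi\|^2\,\mathrm du\right)^{1/2}=o(\sqrt{r-p}).$$

Therefore $\phi(p)\mathcal L\subset\mathcal L$ at every rational $p$. There $\phi(p)$ is constant with mean zero, hence zero. By continuity $\phi\equiv0$, and Theorem 1 gives $\Sigma=\Sigma_0$.

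(i) Positivity of $z^\top\beta'(p)$ on $\mathcal X\times[1/j,1-1/j]$ is an open condition. So $\mathcal M^1$ is a $G_\delta$ subset of the Fréchet space $C^1(0,1)\cap L^2(0,1)$, and hence a Baire space. By Lemma 1, the nonnegative function $\operatorname{tr}(\Sigma-\Sigma_0)$ is upper semicontinuous on $\mathcal M^1$. Its zero set is therefore a $G_\delta$.

For density, take $\beta\in\mathcal M^1$ and the cutoffs $\zeta_j$ used in the proof of Theorem 3. The curves $\beta(\alpha)+\int_\alpha^p\zeta_j\beta'\,\mathrm du$ converge to $\beta$ in $L^2$, by (2.1) and dominated convergence. Their derivatives converge locally uniformly. Mollify them and add a small positive multiple of $p$ to the intercept.

This approximates $\beta$ by curves $\beta_0$ that are smooth on $[0,1]$, with $z^\top\beta_0'$ bounded away from zero on $\mathcal X$. Fix a Brownian path outside the null set of part (ii). For small $\epsilon$, the curve $\beta_0+\epsilon\int_0^{\,\cdot}B\,\mathrm du$ belongs to $\mathcal M^1$ and has $\Sigma=\Sigma_0$. It converges to $\beta_0$ as $\epsilon\to0$.

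(iii) Let $A$ be the projection on $E_1$ along $E_2$, and let $\pi=\Pr\{X\in E_1\}$. By A.1, $0<\pi<1$. For a smooth bump $\zeta\ge0$ in $(0,\alpha)$, the path

$$\phi(p)=\zeta(p)\,(\mathbb 1\{X\in E_1\}-\pi)$$

is centered and admissible, with $g=\zeta\,(A-\pi\mathcal I)^\top b$. For $x\in\mathcal X\cap E_1$,

$$\int x^\top g\,\mathrm dm=(1-\pi)\int\zeta(p)\,\mathrm dQ(p\,|\,x)>0.$$

A small positive multiple of $\phi$ makes the objective in (3.2) positive, so $x^\top\Sigma x>x^\top\Sigma_0x$. ∎
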